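\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Nk}{\mathcal{N}_k}
\newcommand{\Lh}{\widehat{\boldsymbol{L}}}
\newcommand{\Gh}{\widehat{\boldsymbol{\Gamma}}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Laplacian Estimation Bound for Learned Task Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the bound of Wan and Vlaski on the
mean-square error of a graph Laplacian learned from noisy local models. The
original argument passes through matrix concentration and a perturbation
theorem for the inverse. We instead write each estimated row as a
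least-squares regression and expand its squared error, which leaves only an
inverse moment of a chi-square variable to evaluate. The bound follows with
explicit constants, once the model dimension exceeds a fixed multiple of the
largest neighborhood size. The proof covers the Gaussian steady-state model of
the original analysis at every stepsize, as well as any square-integrable
learning error that is independent of the true models. An example shows that
the inequality can fail if the error is allowed to depend on them.
\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, graph Laplacian estimation, inverse moments, least
squares, multitask learning.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{gents} that solve related learning problems can benefit from
cooperation, provided they know how their tasks are related. A weighted graph
is a convenient way to record this information, but its weights are seldom
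available beforehand. Wan and Vlaski~\cite{WV} proposed to learn them from the
models themselves. Each of $K$ agents runs stochastic gradient descent with
stepsize $\mu$ on its own data, treats the $M$ coordinates of its own and its
neighbors' iterates as samples, and inverts the resulting covariance matrix.
This gives one row of an estimate of the graph Laplacian $L$.

The main guarantee for this procedure is \cite[Theorem~1]{WV}. It bounds the
mean-square error of the estimate by a topology-dependent multiple of
$K/M+\mu$. Its proof adopts a Gaussian model for the steady-state iterates,
splits the covariance error into three parts, splits one of these again, and
applies operator-norm concentration twice. A perturbation theorem then
transfers the result to the inverse. That last step takes the covariance error
to lie below a fixed threshold. For Gaussian samples this fails with positive
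probability, whatever $M$ and $\mu$ are, so a further estimate would be needed
on the exceptional event.

In this paper, we prove the bound without estimating the covariance error at
all. After a change of coordinates, an agent's row becomes a vector $\bs h$
whose target is the first basis vector $e_1$, and
\begin{equation}
\E\|\bs h-e_1\|^2=\E\|\bs h\|^2-2\,\E\bs h_1+1 .
\label{eq:square}
\end{equation}
It is therefore enough to bound $\E\|\bs h\|^2$ from above and $\E\bs h_1$ from
below. The first bound is a least-squares calculation, and the second is the
inequality $1/u\ge2-u$ for $u>0$. Both bounds equal $1$ up to terms of the
desired order, so the constants in~\eqref{eq:square} cancel.

\subsection{Relation to Existing Studies}

\noindent\textbf{Learned task graphs:}
The problem, the estimator and the target inequality are those of~\cite{WV},
which follows a centralized study by the same authors~\cite{WV0}. We know of
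no other proof of the inequality. We retain the deterministic reduction
in~\cite{WV} from the whole Laplacian to its rows, and replace the
probabilistic analysis.

\textbf{Local precision estimation:}
Local inversion followed by averaging is due to Wiesel and Hero~\cite{WH}. Meng
\emph{et al.}~\cite{Meng} place it in a marginal likelihood framework and
obtain asymptotic and high-probability error bounds for exact samples. Sarkar
\emph{et al.}~\cite{SKS} bound moments of the error of an inverse sample
covariance for independent, identically distributed Gaussian data, using
operator-norm estimates. Here the samples are perturbed, and only one column of
each inverse is needed.

\textbf{Inverses of Gaussian matrices:}
Our ingredients are known. The regression formula for a column of an inverse
Gram matrix, and the independence of regression coefficients and residuals, are
classical~\cite{Anderson}; see~\cite{MB} for nodewise regression in graphical
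models. Conditioning on all but one vector of a shifted Gaussian matrix, and
then comparing with the centered case, is the device of Sankar, Spielman and
Teng~\cite[Lemma~3.2]{SST}. Writing the trace of an inverse Gram matrix as a
sum of inverse squared distances is the negative second moment identity of Tao
and Vu~\cite{TV}. What we add is their combination through~\eqref{eq:square}.
Each is derived below in the form required.

\subsection{Summary of Contributions}
\begin{itemize}
\item \textbf{An elementary proof:} We deduce \cite[Theorem~1]{WV} from one
short lemma, with no concentration inequality, perturbation theorem or
exceptional event.
\item \textbf{A stronger statement:} The constants and the threshold on $M$
are explicit. The learning error need not be Gaussian, centered, small, or
independent across coordinates.
\item \textbf{The role of the steady-state model:} The Gaussian model is
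introduced in the proof in~\cite{WV}, and is not listed in the statement. We
show that it, or some substitute, has to be counted among the hypotheses.
\end{itemize}

\subsection{Notation}
\noindent Boldface marks random quantities. We write $\|\cdot\|$ for the
Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for
the $j$th basis vector. If $Y$ has full column rank, then
$Y^+\triangleq(Y^\top Y)^{-1}Y^\top$. The columns of $W$ indexed by a set
$\mathcal S$ form the matrix $W_{\mathcal S}$.

\section{Models and Estimator}
\subsection{Prior on the Task Parameters}
\noindent The agents are the vertices of a known undirected graph
$\mathcal G$. The neighborhood $\Nk$ consists of $k$, listed first, and the
vertices adjacent to it. Let $\mathcal C_{\mathcal G}$ be the closed convex set
of generalized Laplacians on $\mathcal G$, that is, Laplacians with nonnegative
edge weights plus a nonnegative diagonal matrix. The unknown
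$L\in\mathcal C_{\mathcal G}$ is positive definite. Put
\begin{equation}
n_k\triangleq|\Nk|,\quad
\lambda_k\triangleq\|L_{\Nk,\Nk}\|,\quad
\mathrm{TSI}(L)\triangleq\sum_{k=1}^K\lambda_k^4 .
\end{equation}
The last quantity is the topology sensitivity index of~\cite{WV}. Agent $k$ has
a cost $J_k$ with minimizer $\bs w_k^o\in\mathbb R^M$.

\begin{assumption}[Gaussian Markov random field]\label{as:prior}
The rows of $\bs W^o\triangleq[\bs w_1^o,\ldots,\bs w_K^o]$ are independent
with distribution $\mathcal N(0,\Sigma)$, where $\Sigma\triangleq L^{-1}$.
\end{assumption}

\noindent By block inversion, the local precision matrix is
\begin{equation}
\Gamma_k\triangleq(\Sigma_{\Nk,\Nk})^{-1}
=L_{\Nk,\Nk}-L_{\Nk,\Nk^c}(L_{\Nk^c,\Nk^c})^{-1}L_{\Nk^c,\Nk}.
\end{equation}
The subtracted matrix is positive semidefinite. Its first column vanishes,
since $k$ has no neighbor in the complement $\Nk^c$. Hence, as
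in~\cite{Meng,WV},
\begin{equation}
\Gamma_ke_1=L_{\Nk,k},\qquad \|\Gamma_k\|\le\lambda_k .
\label{eq:schur}
\end{equation}

\subsection{Laplacian Estimation from Non-Cooperative Iterates}
\noindent Each agent runs the stochastic gradient recursion
\begin{equation}
\bs w_{k,i}=\bs w_{k,i-1}-\mu\,\widehat{\nabla J}_k(\bs w_{k,i-1}).
\label{eq:sgd}
\end{equation}
Let $\bs W\in\mathbb R^{M\times K}$ have the steady-state iterates as columns.
The learning error and its mean square per coordinate are
\begin{equation}
\bs\Delta\triangleq\bs W-\bs W^o,\qquad
\sigma^2\triangleq\frac1M\,\E\|\bs\Delta\|_F^2 .
\end{equation}
Agent $k$ computes
\begin{equation}
\Gh_k\triangleq M\bigl(\bs W_{\Nk}^\top\bs W_{\Nk}\bigr)^{-1}.
\end{equation}
Row $k$ of a matrix $\Lh{}'$ is set to $(\Gh_ke_1)^\top$ on $\Nk$ and to zero
elsewhere. The final estimate is
\begin{equation}
\Lh\triangleq\mathcal P_{\mathcal C_{\mathcal G}}
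\Bigl(\tfrac12\bigl(\Lh{}'+(\Lh{}')^\top\bigr)\Bigr),
\end{equation}
where $\mathcal P_{\mathcal C_{\mathcal G}}$ is the projection in the Frobenius
norm.

\section{Estimation Error Analysis}
\noindent We first state the inequality to be proved. In~\cite{WV}, regularity
conditions on the costs and the gradient noise ensure that the stacked rows of
$\bs\Delta$ have second-moment matrix $\mu\Phi+o(\mu)$. The matrix $\Phi$ is
assumed to be deterministic and block diagonal. Let $\overline\Phi$ be the
average of its $M$ diagonal blocks of size $K\times K$. Then
\cite[Theorem~1]{WV} asserts that, for small $\mu$ and large $M$,
\begin{align}
&\E\|\Lh-L\|^2\le\frac{\mathrm{TSI}(L)}{(1-\zeta)^2}\,\epsilon,
\label{eq:target}\\
&\epsilon\triangleq
3\bigl(\tau\|\Phi\|^2+\rho\|L^{-1}\|^2\bigr)
\Bigl(\frac KM+\frac{K^2}{M^2}\Bigr)\notag\\
&\qquad+12\mu\Tr(L^{-1})\Tr(\overline\Phi)+3\mu^2\|\overline\Phi\|^2,\notag
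\end{align}
with constants $\rho,\tau\ge0$ and $0<\zeta<1$. The expectation there is
evaluated under the Gaussian surrogate of \cite[Lemma~4]{WV}:
\begin{equation}
\operatorname{vec}(\bs\Delta^\top)\mid\bs W^o\ \sim\ \mathcal N(0,\mu\Phi).
\label{eq:surrogate}
\end{equation}
Under this model $\sigma^2=\mu\Tr(\overline\Phi)$. Since the distribution
in~\eqref{eq:surrogate} does not involve $\bs W^o$, the model also satisfies
the following weaker condition, which is all that we use.

\begin{assumption}[Learning error]\label{as:error}
The error $\bs\Delta$ is independent of $\bs W^o$, and $\sigma^2<\infty$.
\end{assumption}

\subsection{Error in a Single Row}
\noindent Once we condition on the learning error and whiten the prior, the
data of one agent form a standard Gaussian matrix plus a fixed shift.

\begin{lemma}[One column of an inverse Gram matrix]\label{lem:column}
Let $n\ge1$ and $M\ge5(n+3)$. Let $\bs X=\bs G+A\in\mathbb R^{M\times n}$, where
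$\bs G$ has independent $\mathcal N(0,1)$ entries and $A$ is deterministic with
first column $a$. Then $\bs h\triangleq M(\bs X^\top\bs X)^{-1}e_1$ satisfies
\begin{equation}
\E\|\bs h-e_1\|^2\le\frac nM\bigl(20+2\|a\|^2\bigr).
\label{eq:column}
\end{equation}
\end{lemma}
\begin{proof}
The proof opens the Appendix.
\end{proof}

The bound holds for every shift and is affine in $\|a\|^2$. This is why only
the second moment of the learning error will matter.

\subsection{Error in the Learned Laplacian}
\noindent Summing over the agents gives the main result.

\begin{theorem}[Laplacian estimation error]\label{thm:main}
Under Assumptions~\ref{as:prior} and~\ref{as:error}, for every
$M\ge5(\max_kn_k+3)$,
\begin{align}
&\E\|\Lh-L\|_F^2
\le\sum_{k=1}^Kn_k\lambda_k^2\Bigl(\frac{20}M+2\lambda_k\sigma^2\Bigr)
\label{eq:local}\\
&\quad\le\mathrm{TSI}(L)\Bigl(
\underbrace{20\|L^{-1}\|^2\frac KM}_{\text{sampling}}
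+\underbrace{2\Tr(L^{-1})\,\sigma^2}_{\text{learning}}\Bigr).
\label{eq:global}
\end{align}
Consequently, if $\sigma^2\le6\mu\Tr(\overline\Phi)$, then~\eqref{eq:target}
holds with $\rho=20/3$, any $\tau\ge0$ and any $\zeta\in[0,1)$. In particular,
it holds under~\eqref{eq:surrogate} for every $\mu>0$.
\end{theorem}
\begin{proof}
The proof follows that of Lemma~\ref{lem:column} in the Appendix.
\end{proof}

Theorem~\ref{thm:main} controls the Frobenius norm, which dominates the
spectral norm in~\eqref{eq:target}. It shows that the factor $(1-\zeta)^{-2}$
and the terms in $\|\Phi\|^2$, $K^2/M^2$ and $\mu^2$ can all be omitted. The
threshold on $M$ depends only on the neighborhood sizes, and the
bound~\eqref{eq:local} does not involve $L^{-1}$.

\section{Examples}
\noindent The two examples below concern the exact recursion~\eqref{eq:sgd}.
Neither is needed for the proof of Theorem~\ref{thm:main}.

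\subsection{Linear Regression}
\noindent The experiments in~\cite{WV} use the squared loss with data
$\bs d_k(i)=\bs u_{k,i}^\top\bs w_k^o+\bs v_k(i)$. The error
$\bs\delta_{k,i}\triangleq\bs w_{k,i}-\bs w_k^o$ then obeys
\begin{equation}
\bs\delta_{k,i}=(I_M-\mu\bs u_{k,i}\bs u_{k,i}^\top)\bs\delta_{k,i-1}
+\mu\bs u_{k,i}\bs v_k(i).
\end{equation}
Suppose that the regressors and the noise are independent of $\bs W^o$, and
that this recursion is mean-square stable. Its stationary solution is a
function of the regressors and the noise alone, so Assumption~\ref{as:error}
holds. By the definition of $\Phi$, we have
$\sigma^2/\mu\to\Tr(\overline\Phi)$ as $\mu\to0$, and this limit is positive
under the conditions of~\cite{WV}. Thus, for small $\mu$,
inequality~\eqref{eq:target} holds for the stationary iterates themselves, with
no Gaussian approximation.

\subsection{Errors That Depend on the True Models}
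\noindent The regularity conditions in \cite[Assumptions~2 and~3]{WV} are as
follows, where $\Delta$ denotes the current error.
\begin{enumerate}
\item The Hessians are Lipschitz, with eigenvalues in a fixed compact
subinterval of $(0,\infty)$.
\item The gradient noise has conditional mean zero and conditional fourth
moment at most $\beta^4\|\Delta\|_F^4+\sigma_s^4$.
\item Its conditional covariance is within $k_s\|\Delta\|_F^{\gamma_s}$ of its
value at $\Delta=0$, for some $0<\gamma_s\le4$. The latter value has a positive
definite limit in time.
\end{enumerate}
These conditions do not keep the iterates away from singular configurations, so
they cannot take the place of~\eqref{eq:surrogate} or
Assumption~\ref{as:error}.

\begin{proposition}[Moment conditions do not suffice]\label{prop:example}
Let Assumption~\ref{as:prior} hold and let $M\ge\max_kn_k$. There are costs and
stochastic gradients that satisfy conditions 1)--3), with
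$\Phi=\frac12I_{MK}$, for which the estimate formed from the iterates
of~\eqref{eq:sgd} has $\E\|\Lh-L\|^2=\infty$. This holds for every
$\mu\in(0,1)$, at every time $i\ge1$ and in steady state.
\end{proposition}
\begin{proof}
The construction is given at the end of the Appendix.
\end{proof}

\section{Conclusion}
\noindent We derived the Laplacian estimation bound of~\cite{WV} by treating
each row of the estimate as a regression and expanding its squared error. The
Gaussian prior supplies all the inverse moments that are required, so the
learning error enters only through its mean square and its independence of the
true models. The resulting bound is explicit and can be substituted wherever
the original is used, including in the analysis of the cooperative phase
in~\cite{WV}, which we have not revisited.

\appendix
\section*{Proof of Lemma~\ref{lem:column}}
\noindent Put $d\triangleq M-n-3$, $\theta\triangleq M/d$ and
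$s\triangleq\|a\|^2/M$. We use one scalar fact. If $\bs z\sim\mathcal N(b,I_M)$
and $Q$ is a fixed orthogonal projector of rank $r\ge M-n+1=d+4$, then
\begin{equation}
\E\|Q\bs z\|^{-4}\le d^{-2},\qquad \E\|Q\bs z\|^{-2}\le d^{-1}.
\label{eq:chi}
\end{equation}
Indeed, $\|Q\bs z\|^2$ is a sum of $r$ squares of independent unit-variance
normal variables. Such a variable is most likely to lie in $[-u,u]$ when its
mean is zero, so the sum stochastically dominates $\chi_r^2$. Since
$\E(\chi_r^2)^{-2}=1/((r-2)(r-4))$, the first bound follows. The second follows
from it by the Cauchy--Schwarz inequality.

\paragraph{Regression formula}
The matrix $\bs X$ has full column rank almost surely. Write
$\bs X=[\bs x,\bs Y]$, so that $\bs x\sim\mathcal N(a,I_M)$ is independent of
$\bs Y$. Let $\bs Q\triangleq I_M-\bs Y\bs Y^+$, a projector of rank $M-n+1$.
(If $n=1$, then $\bs Y$ is empty and $\bs Q=I_M$.) We have
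\begin{equation}
\bs h=\frac{M}{\|\bs Q\bs x\|^2}
\begin{bmatrix}1\\-\bs Y^+\bs x\end{bmatrix},
\label{eq:regression}
\end{equation}
because $\bs X$ maps the bracketed vector to $\bs Q\bs x$, and
$\bs X^\top\bs Q\bs x=\|\bs Q\bs x\|^2e_1$.

The same computation shows that each diagonal entry of
$(\bs Y^\top\bs Y)^{-1}$ is the inverse squared distance from a column of
$\bs Y$ to the span of its other $n-2$ columns. Conditioning on those columns
and using~\eqref{eq:chi}, we get
\begin{equation}
\E\|\bs Y^+\|_F^2=\E\Tr\bigl((\bs Y^\top\bs Y)^{-1}\bigr)\le\frac{n-1}d .
\label{eq:trace}
\end{equation}

\paragraph{Two one-sided bounds}
Given $\bs Y$, the jointly Gaussian vectors $\bs Q\bs x$ and $\bs Y^+\bs x$ are
independent, since $\bs Y^+\bs Q=0$. Moreover,
\begin{align}
\E\bigl[\|\bs Y^+\bs x\|^2\mid\bs Y\bigr]
&=\|\bs Y^+\|_F^2+\|\bs Y^+a\|^2\notag\\
&\le(1+Ms)\|\bs Y^+\|_F^2 .
\label{eq:coef}
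\end{align}
Therefore,
\begin{align}
\E\|\bs h\|^2
&\overset{(a)}{\le}\theta^2\Bigl(1+(1+Ms)\frac{n-1}d\Bigr)\notag\\
&\overset{(b)}{\le}\theta^3\bigl(1+(n-1)s\bigr).
\label{eq:upper}
\end{align}
Step~(a) factors the conditional expectation of $\|\bs h\|^2$ according
to~\eqref{eq:regression}, and applies \eqref{eq:chi}, \eqref{eq:coef}
and~\eqref{eq:trace}. Step~(b) uses $1+(n-1)/d\le\theta$.

In the other direction, \eqref{eq:regression} gives
$\bs h_1\ge M/\|\bs x\|^2\ge2-\|\bs x\|^2/M$. Since $\E\|\bs x\|^2=M(1+s)$,
\begin{equation}
\E\bs h_1\ge1-s .
\label{eq:lower}
\end{equation}

\paragraph{Expanding the square}
Substituting \eqref{eq:upper} and~\eqref{eq:lower} into~\eqref{eq:square}
yields
\begin{equation}
\E\|\bs h-e_1\|^2\le\theta^3-1+\bigl(\theta^3(n-1)+2\bigr)s .
\end{equation}
Let $t\triangleq(n+3)/M\le1/5$. Then $\theta^3=(1-t)^{-3}\le1+5t$, by convexity
and inspection at $t=0$ and $t=1/5$. Hence $\theta^3\le2$ and
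$\theta^3-1\le20n/M$, which proves~\eqref{eq:column}.\hfill$\square$

\section*{Proof of Theorem~\ref{thm:main}}
\noindent Fix $k$ and take the Cholesky factorization $\Gamma_k=R^\top R$, with
$R$ upper triangular. Then $Re_1=R_{11}e_1$, and
$R_{11}^2\le\|R\|^2\le\lambda_k$ by~\eqref{eq:schur}. Define
\begin{equation}
\bs X\triangleq\bs W_{\Nk}R^\top
=\bs W^o_{\Nk}R^\top+\bs\Delta_{\Nk}R^\top .
\end{equation}
The first summand has independent $\mathcal N(0,1)$ entries, because
$R\Gamma_k^{-1}R^\top=I$. The second is independent of it, and its first column
has squared norm at most $\lambda_k\|\bs\Delta\|_F^2$. Since
$\Gh_k=MR^\top(\bs X^\top\bs X)^{-1}R$, we have
\begin{equation}
(\Gh_k-\Gamma_k)e_1=R_{11}R^\top(\bs h-e_1),
\end{equation}
with $\bs h$ as in Lemma~\ref{lem:column}. Applying the lemma conditionally on
$\bs\Delta$ and then averaging gives
\begin{equation}
\E\|(\Gh_k-\Gamma_k)e_1\|^2
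\le n_k\lambda_k^2\Bigl(\frac{20}M+2\lambda_k\sigma^2\Bigr).
\label{eq:row}
\end{equation}

Symmetrization and projection onto $\mathcal C_{\mathcal G}$ both fix $L$, and
neither increases Frobenius distances. By~\eqref{eq:schur}, therefore,
\begin{equation}
\|\Lh-L\|_F^2\le\|\Lh{}'-L\|_F^2=\sum_{k=1}^K\|(\Gh_k-\Gamma_k)e_1\|^2 ,
\end{equation}
and~\eqref{eq:local} follows from~\eqref{eq:row}.

Finally, \eqref{eq:schur} implies $\lambda_k\Sigma_{\Nk,\Nk}\succeq I_{n_k}$.
Taking norms and traces gives $1\le\lambda_k\|L^{-1}\|$ and
$n_k\le\lambda_k\Tr(L^{-1})$. Thus
\begin{equation}
n_k\lambda_k^2\le\lambda_k^4K\|L^{-1}\|^2,\qquad
n_k\lambda_k^3\le\lambda_k^4\Tr(L^{-1}),
\end{equation}
which proves~\eqref{eq:global}. If $\sigma^2\le6\mu\Tr(\overline\Phi)$ and
$\rho=20/3$, the parenthesis in~\eqref{eq:global} is at most $\epsilon$,
and~\eqref{eq:target} follows.\hfill$\square$

\section*{Proof of Proposition~\ref{prop:example}}
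\noindent Condition on $\bs W^o$, and let $P_k$ be the orthogonal projector
onto the line spanned by $w_k^o$. For each agent and time, draw independently
$\bs\alpha\sim\mathcal N(0,1)$, $\bs g\sim\mathcal N(0,I_M)$ and a fair coin.
Set $\bs z=\sqrt2P_k\bs g$ on heads and $\bs z=\sqrt2(I_M-P_k)\bs g$ on tails.
In~\eqref{eq:sgd}, use the gradient of the loss
\begin{equation}
\tfrac12(1+\bs\alpha)\|w-w_k^o\|^2+\bs z^\top w ,
\end{equation}
whose mean is $J_k(w)=\frac12\|w-w_k^o\|^2$. The gradient noise is
$\bs\alpha(w-w_k^o)+\bs z$. It has mean zero, fourth moment at most
$24\|w-w_k^o\|^4+32\,\E\|\bs g\|^4$, and covariance
$I_M+(w-w_k^o)(w-w_k^o)^\top$. Conditions 1)--3) therefore hold, with
$\gamma_s=2$. The errors of different agents are uncorrelated in steady state,
and the covariance $C$ of each solves $C=((1-\mu)^2+\mu^2)C+\mu^2I_M$. Hence
$C=\mu I_M/(2-2\mu)$ and $\Phi=\frac12I_{MK}$.

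Now condition also on the previous iterates and on the current coins. Each
local Gram determinant is a polynomial in the current Gaussian draws. It is not
identically zero, since taking $1+\bs\alpha=1/\mu$ and $\bs g=0$ at every agent
produces $W^o$. So $\Lh$ is defined almost surely.

If the coin of agent $k$ shows heads, then $\bs w_{k,i}$ is a nondegenerate
Gaussian vector in $\operatorname{span}\{w_k^o,w_{k,i-1}\}$. This space has
dimension one or two, and the density is positive at its origin. It follows
that $\E\|\bs w_{k,i}\|^{-4}=\infty$.

Projection onto $\mathcal C_{\mathcal G}$ cannot lower a diagonal entry, since
restoring that entry would give a closer point of $\mathcal C_{\mathcal G}$.
Together with the algebraic identity~\eqref{eq:regression}, this gives
\begin{equation}
\Lh_{kk}\ge(\Gh_k)_{11}\ge M/\|\bs w_{k,i}\|^2 .
\end{equation}
Thus $\E\|\Lh-L\|^2=\infty$. The distribution of the previous iterates was
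arbitrary, so the steady state is included.\hfill$\square$

\end{document}
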